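# Optimal Gap-Dependent Regret with Dependent Stochastic Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feedback graphs describe which losses a learner sees after choosing an action. We consider the scenario of Cortes et al. (2020), in which the graph and the losses are drawn together from an unknown distribution and may be arbitrarily dependent. We give an anytime algorithm with pseudo-regret $O(V\ln T)$ plus an explicit term independent of $T$, where $V$ is the value of a convex program determined by the gaps and the law of the graph. The bound improves on that of UCB-DSG, in some cases by a factor of order $K\ln T$ for $K$ actions. For every graph law and every vector of gaps at most $1/4$, the coefficient $V$ is optimal up to a universal factor and an additive $K$. The same algorithm attains the exact optimal coefficient of $\ln T$ on every joint distribution, with no regularity assumption and any number of optimal actions.

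## 1. Introduction

In online learning with feedback graphs (Mannor & Shamir, 2011), a learner repeatedly picks one of $K$ actions and observes the losses of its out-neighbors in a directed graph. The model ranges from bandit feedback to full information. When the losses are stochastic, the regret can be logarithmic in the horizon $T$, and the main question is how the graph enters the coefficient of $\ln T$.

Cortes et al. (2020) introduced the scenario where graph and losses are random and statistically dependent, so that averages of observed losses are biased. Their algorithm UCB-DSG has pseudo-regret

$$O\big(\Phi\,\ln(KT)\ln T+H_2\ln H_2\big),\qquad H_2=\sum_{j\ne i^*}\Delta_j^{-2}. \tag{1}$$

Here $i^*$ is the optimal action, $\Delta_j$ is the gap of action $j$, and $\Phi$ is the largest sum of inverse gaps over an independent set of a thresholded graph. The thresholds generally approach one as $T$ grows, so an edge that is present 99% of the time eventually counts for nothing.

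The sharper gap-dependent results that we know of assume that graphs do not depend on losses. For a fixed graph, the coefficient of $\ln T$ is governed by a linear program (Buccapatnam et al., 2014; Wu et al., 2015; Marinov et al., 2022). Independent-set bounds were given by Lykouris et al. (2020), Rouyer et al. (2022) and Mehta (2023). Cohen et al. (2016) treat time-varying graphs, and Li et al. (2020) treat independent edges with known probabilities. Esposito et al. (2022) study worst-case regret with independent edges.

The general lower bound of Graves & Lai (1997) was matched for broad classes of problems by Dong & Ma (2023) and Wagenmaker & Foster (2023). These works impose regularity conditions on likelihoods that the class of all joint distributions does not satisfy. For ordinary bandits with arbitrary bounded losses, the bound was matched by Honda & Takemura (2010).

What, then, is the best logarithmic regret under arbitrary dependence? We answer this question in two forms with one algorithm. Theorem 1 is a finite-time bound whose leading coefficient is tight in terms of the graph law and the gaps. It implies (1) with the factor $\ln(KT)$ removed and with inverse gaps in place of their squares. Theorem 2 identifies the exact coefficient for each joint distribution.

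Our starting point is that the graph is revealed after each round. A learner who randomizes therefore knows the conditional probability with which each loss was observed, whatever the dependence. We use these probabilities to bet against each action that appears suboptimal, and we choose the cheapest exploration under which all the bets succeed.

Several ingredients are borrowed. The damped importance weights are the implicit exploration of Kocák et al. (2014). Phased elimination is due to Even-Dar et al. (2006), and uniform sampling from a shrinking set to Cohen et al. (2016). The scheme of estimating, testing and committing follows Lattimore & Szepesvári (2017) and Dong & Ma (2023). Our bets are e-variables, and the optimal ones come from the reverse information projection (Grünwald et al., 2024); see arXiv:2612.15875 for e-variables in ordinary bandits. Shifting a doubling schedule at random is a classical device of competitive analysis (Kao et al., 1996).

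Section 2 fixes the scenario and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 evaluates them on examples. Appendix A contains all proofs.

## 2. Learning Scenario

Let $K\ge2$, let $\mathcal G$ be the set of directed graphs on $[K]$ with all self-loops, and let $\mathcal Z=\mathcal G\times[0,1]^K$. Outcomes $Z_t=(G_t,\ell_t)$ are drawn i.i.d. from an unknown law $D$ on $\mathcal Z$. At round $t$, the learner chooses $I_t$ and then observes $\varphi_{I_t}(Z_t)$, where

$$\varphi_i(G,\ell)=\Big(G,\ \big(\ell(j)\,\mathbb I\{(i,j)\in G\}\big)_{j\in[K]}\Big).$$

This is the uninformed scenario of Cortes et al. (2020). We write $D_i$ for the law of $\varphi_i(Z_t)$, $P$ for the law of $G_t$, and $p_{i,j}$ for the probability of the edge $(i,j)$.

Let $\mu_j=\mu_j(D)=\mathbb E[\ell_t(j)]$, $\mu^*=\min_j\mu_j$, $\Delta_j=\mu_j-\mu^*$ and $I^*=\{j:\Delta_j=0\}$. The pseudo-regret is

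$$R_T=\mathbb E\Big[\sum_{t=1}^T\Delta_{I_t}\Big].$$

More generally, the regret of a set of rounds is the sum of the gaps played in them. We assume $I^*\neq[K]$, write $\Delta_{\min}$ for the smallest positive gap, and set $L=\ln(eK/\Delta_{\min})$.

For nonnegative weights $x$, let $|x|=\sum_ix_i$ and $x_G(j)=\sum_{i:(i,j)\in G}x_i$. For $j\in U\subseteq[K]$, let $\deg_{G,U}(j)\ge1$ be the number of in-neighbors of $j$ in $U$, including $j$. The notation $O(\cdot)$ hides universal constants only, while $o(\cdot)$ refers to a fixed $D$.

## 3. Algorithm

Our algorithm, BET-DSG (*Betting with Dependent Stochastic Graphs*), takes only $K$ as input. It is built from the following components.

**Estimation.** The procedure $\mathrm{Estimate}(S,\epsilon,M)$ estimates the means of the actions in $S$ while playing only those actions. It starts with $U=S$ and $w=1$, and repeats the following batch until $U$ is empty.

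1. Play $n=\lceil384\,w\,\epsilon^{-2}\ln M\rceil$ independent uniform draws from $U$. For the $s$-th of these rounds, let $q_s(j)=\deg_{G_s,U}(j)/|U|$.
2. Let $F=\{j\in U:\frac1n\sum_s1/q_s(j)\le w\}$.
3. If $|F|<|U|/2$, double $w$. Otherwise output, for each $j\in F$,
$$\widehat\mu_j=\frac1n\sum_s\frac{\ell_s(j)\,\mathbb I\{(I_s,j)\in G_s\}}{q_s(j)+\epsilon/(3w)},$$
then remove $F$ from $U$ and reset $w=1$.

**Designs and runs.** A *design* $\pi=(B,x,f)$ consists of a nonempty set $B$ of presumed optimal actions, a nonzero vector $x\in[0,\infty)^K$, and a positive function $f_j$ of the action and the observation for each $j\notin B$. With $I\sim x/|x|$ independent of $Z$, we require

$$\mathbb E_{Z\sim D'}\big[f_j(I,\varphi_I(Z))\big]\le1\quad\text{for every law }D'\text{ under which }j\text{ is optimal}. \tag{2}$$

Thus $f_j$ is the return of a bet against $j$. The *cost* of $\pi$ is $c(\pi)=\sum_i\Delta_ix_i$.

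The procedure $\mathrm{Run}(\pi,N)$ starts with wealth $W_j=1$ for each $j\notin B$. With $u_r=\ln(N4^rr^3)$, it executes the following block for $r=1,2,\dots$

- **(a)** Stop if $u_r\sum_{i\notin B}x_i>N$.
- **(b)** Play *betting rounds* until their total number in this run is $\lceil|x|u_r\rceil$. In such a round, draw $I\sim x/|x|$ and multiply each $W_j$ by $f_j(I,\varphi_I(Z))$. Then stop if some $W_j<4^rr^3$.
- **(c)** Call $\mathrm{Estimate}(B,2^{-r},Nr)$. Stop if two of the estimates differ by more than $2\cdot2^{-r}$.

**The pilot.** Given $N$, start with $S=[K]$. For $r=1,\dots,\lceil2\log_2N\rceil$, call $\mathrm{Estimate}(S,2^{-r},N)$ and let $g_j=\widehat\mu_j-\min_{i\in S}\widehat\mu_i$. Remove from $S$ each $j$ with $g_j>6\cdot2^{-r}$, and record its gap estimate $d_j$, defined as $g_j-2\cdot2^{-r}$ clipped to $[1/N,1]$.

Let $B$ be the final set $S$. The pilot lasts at least $\lceil N^4\rceil$ rounds, and $\widehat{\mathbb E}$ denotes the average over its first $\lceil N^4\rceil$ graphs.

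**The convex design.** Let $y$ minimize $\sum_{i\notin B}d_iy_i$ over $y\in[0,8N^2]^K$, subject to $y_i=8N^2$ for $i\in B$ and

$$\widehat{\mathbb E}\Big[\frac1{1+d_j\,y_G(j)}\Big]\le\frac{7d_j}{16}\qquad(j\notin B). \tag{3}$$

Because of the self-loops, $y\equiv8N^2$ is feasible. Put $x=32y$, fix $a\in B$, and let $f_j=1+\xi_j$ with

$$\xi_j=\frac4{d_j}\left(\frac{\ell(j)\,\mathbb I\{(I,j)\in G\}}{x_G(j)+32/d_j}-\frac{\ell(a)\,\mathbb I\{I=a\}}{x_a}\right). \tag{4}$$

**Screening.** This component serves only to obtain the exact constant in Theorem 2. Let $\mathcal Z_m=\mathcal G\times\{0,1/m,\dots,1\}^K$. Let $\mathcal Q_j^m$ be the set of laws $Q$ on $\mathcal Z_m$ with $\mu_j(Q)\le\min_i\mu_i(Q)+1/m$. A triple $(B,x,f)$ is *tabular of order $J$* if, for some $m\le J$:

- each $f_j$ depends only on the action and on the observation rounded down to $\mathcal Z_m$;
- each $x_i$, and each value of each $f_j$, is a ratio of two integers in $[J]$;
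- the inequality in (2) holds for all $D'\in\mathcal Q_j^m$, which is a finite linear program to check.

If $j$ is optimal under a law, the rounded law belongs to $\mathcal Q_j^m$. Hence tabular triples are designs. Those of order $J$ form a finite set $\mathcal T_J$, which increases with $J$.

Given $N$ and $B$, let $J\ge0$ be the largest integer with $K^3J^7|\mathcal T_J|\le\ln N$. If $J=0$, screening does nothing. Otherwise it plays each action $\lceil(\ln N)/K\rceil$ times. It forms sample means $\widetilde\mu_i$ of the losses of the played actions, and empirical versions $\widetilde\Gamma_j(\pi)$ of

$$\Gamma_j(\pi)=\sum_ix_i\,\mathbb E_{Y\sim D_i}[\ln f_j(i,Y)].$$

Consider the designs in $\mathcal T_J$ with first component $B$ and with $\widetilde\Gamma_j(\pi)\ge1+2/J$ for all $j\notin B$. If there are any, screening returns one that minimizes $\sum_ix_i(\widetilde\mu_i-\min_k\widetilde\mu_k)$.

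> **Algorithm 1: BET-DSG**
>
> Draw $\zeta$ uniformly from $[1,2]$. For $k=0,1,\dots$, execute the following *level* with $N=N_k=(1000K)^{2^k\zeta}$, using no earlier data.
>
> 1. Run the pilot and compute the convex design $\pi_2$.
> 2. Run screening. If it returns a design whose value of $\sum_{i\notin B}d_ix_i$ is at most twice that of $\pi_2$, call it $\pi_1$. Otherwise let $\pi_1=\pi_2$.
> 3. Execute $\mathrm{Run}(\pi_1,N)$ and, if it stops, $\mathrm{Run}(\pi_2,N)$.

## 4. Theoretical Guarantees

The leading coefficient of our finite-time bound is the value of the convex program

$$V=V(P,\Delta)=\min\left\{\sum_{i\notin I^*}\Delta_ix_i\ :\ \mathbb E_{G\sim P}\Big[\frac1{1+\Delta_j\,x_G(j)}\Big]\le\frac{\Delta_j}8\ \ \text{for all }j\notin I^*\right\}. \tag{5}$$

Here $x_i\in[0,\infty)$ for $i\notin I^*$, while $x_i=\infty$ for $i\in I^*$, since optimal actions are free. The expectation penalizes the graphs on which $j$ is rarely observed, because a dependent loss could be small on exactly those graphs.

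For the additive term, define for nonempty $S\subseteq[K]$

$$\omega(S)=\max_{\emptyset\ne U\subseteq S}\mathbb E\sum_{j\in U}\frac1{\deg_{G,U}(j)},\qquad\chi(S)=\min\{|S|,\ \omega(S)\log_2(2K)\}.$$

With $A_r=\{j:\Delta_j\le2^{-r}\}$, let

$$H=\sum_{r=0}^{\lfloor\log_2(1/\Delta_{\min})\rfloor}2^r\chi(A_r).$$

Since $1\le\omega(S)\le|S|$, we have $H\geq 1$ and

$$\frac1{2\Delta_{\min}}\le H\le2\min\left\{\sum_{j=1}^K\frac1{\max\{\Delta_j,\Delta_{\min}\}},\ \frac{\omega([K])\log_2(2K)}{\Delta_{\min}}\right\}. \tag{6}$$

Let $\alpha(G)$ be the independence number. For undirected graphs, the Caro–Wei inequality gives $\omega([K])\le\mathbb E\,\alpha(G)$. For directed graphs, the inverse in-degrees sum to at most $2\alpha\ln(1+K/\alpha)$ (Alon et al., 2017), so $\omega([K])\le2\ln(1+K)\,\mathbb E\,\alpha(G)$.

**Theorem 1.** *For every law $D$ and every $T\ge2$, BET-DSG satisfies*

$$R_T=O\Big(V\ln T+H\ln\frac{eK}{\Delta_{\min}}\Big).$$

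In particular, the regret is bounded in $T$ when $V=0$. This happens exactly when each suboptimal $j$ is missed by all optimal actions with probability at most $\Delta_j/8$.

For a deterministic graph, the constraint in (5) reads $x_G(j)\ge(8-\Delta_j)/\Delta_j^2$. We then recover the known linear program up to a constant. In that case the additive term of Marinov et al. (2022) can be smaller than ours, which we do not claim to be optimal.

The next result compares Theorem 1 with (1). It holds for every value of the free parameter in the thresholds of Cortes et al. (2020).

**Corollary 1.** *If the optimal action is unique, then for every $T\ge2$,*

$$R_T=O\Big(\Phi\ln T+\ln\frac{eK}{\Delta_{\min}}\sum_{j\ne i^*}\frac1{\Delta_j}\Big).$$

The second term is $O(H_2\ln(2H_2))$, so both terms of (1) are improved.

We can also bound $V$ using only the edge probabilities. Let $P^p$ be the law of the graph $\{(i,j):p_{i,j}\ge\vartheta\}$, where $\vartheta$ is uniform on $[0,1]$. Under this law, the constraint in (5) averages over all thresholds.

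**Proposition 1.** *We have $V(P,\Delta)\le V(P^p,\Delta)$ and $V(P,\Delta)\le128H$.*

The exact coefficient depends on more than $P$ and $\Delta$. Let $\mathrm{Alt}(D)$ be the set of laws $D'$ on $\mathcal Z$ with $D'_i=D_i$ for all $i\in I^*$ and $\min_j\mu_j(D')<\mu^*$. The Graves–Lai constant of our problem is

$$C(D)=\inf\left\{\sum_{i\notin I^*}\Delta_ix_i\ :\ x\ge0,\ \sum_{i\notin I^*}x_i\,\mathrm{KL}(D_i\|D_i')\ge1\ \ \text{for all }D'\in\mathrm{Alt}(D)\right\}, \tag{7}$$

with $0\cdot\infty=0$. It is finite, since $x_i=1/(2\Delta_i^2)$ is feasible by Pinsker's inequality.

**Theorem 2.** *For every law $D$, BET-DSG satisfies $\lim_{T\to\infty}R_T/\ln T=C(D)$.*

### 4.1. Sketch of the Pseudo-regret Analysis

Condition (2) ensures that a wrong design is abandoned quickly. Once $N\ge2/\Delta_{\min}$, the pilot identifies $I^*$ and the convex design has cost $O(V)$. Its run then keeps going until it exhausts a budget of about $N$ suboptimal plays. Since $N$ is squared at each level, the levels together cost $O(V\ln T+HL)$.

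For Theorem 2, we show that tabular designs have costs arbitrarily close to $C(D)$ and that screening eventually finds them. The random shift $\zeta$ makes the expected cost of all completed levels $o(\ln T)$.

### 4.2. Lower Bounds

An algorithm is *consistent* if $R_T=o(T^b)$ for every law $D$ and every $b>0$. Let $V'(P,\Delta)$ be the value of (5) with $8\Delta_j$ in place of $\Delta_j/8$.

**Theorem 3.**

*(i) Every consistent algorithm satisfies $\liminf_{T\to\infty}R_T/\ln T\ge C(D)$ for every $D$.*

*(ii) For every graph law $P$ and every gap vector $\Delta\in[0,1/4]^K$, there is a law $D$ with graph law $P$ and gaps $\Delta$ such that*

$$C(D)\ge V'(P,\Delta)\ge\frac{V(P,\Delta)}{64}-K.$$

Part (i) is the classical change-of-measure bound, and it shows that Theorem 2 cannot be improved on any instance. Part (ii) shows that $V(P,\Delta)$ is the best coefficient expressible through $P$ and $\Delta$, up to a universal factor and an additive $K$. By Proposition 1, $V(P^p,\Delta)$ is in the same sense the best coefficient expressible through the edge probabilities and the gaps, which are the parameters of (1).

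## 5. Examples

In these examples there is one optimal action, and all other gaps equal $\Delta$. If all off-diagonal $p_{i,j}$ are below one, the thresholded graph in (1) has no edges for large $T$. That bound is then of order $K\ln(KT)\ln T/\Delta$.

**Equal edge probabilities.** Let $p_{i,j}=p$ for $i\ne j$. The weights $x_j=8(1-p)/\Delta^2$ are feasible in (5), so $V\le8K(1-p)/\Delta$. In terms of the actual gap, Theorem 2 of Cortes et al. (2020) is a lower bound of order $K(1-p)\ln T/\Delta$. Theorem 1 therefore matches it.

**Independent edges.** Suppose in addition that the edges are independent of one another. The losses may still depend arbitrarily on the graph. Since $\mathbb E[1/(1+\mathrm{Bin}(n-1,p))]\le1/(np)$, we have $\omega([K])\le1/p$, and the weights $x_j=8(1-p)/((K-1)p\Delta^2)$ are feasible. Hence

$$R_T=O\left(\frac{\ln T+\ln(2K)\ln(eK/\Delta)}{p\Delta}\right).$$

For constant $p$ and large $T$, the gain over (1) is of order $K\ln T$. Dependence between graph and losses thus does not by itself force regret linear in $K$.

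**Multiclass classification.** In the experiments of Cortes et al. (2020), two experts are adjacent when they predict the same one of $m$ labels. Each graph is a union of at most $m$ disjoint cliques, so $\omega([K])\le m$. Theorem 1 and Proposition 1 give $R_T=O(m\ln(2K)\ln(KT/\Delta)/\Delta)$ for any agreement probabilities.

## 6. Conclusion

We determined the optimal logarithmic regret with dependent stochastic feedback graphs. The coefficient is exact for each joint law, and it is described by an explicit convex program in terms of the graph law and the gaps. One algorithm attains both guarantees.

The convergence in Theorem 2 is pointwise in $D$, and the screening step is a theoretical device. Obtaining the exact constant with a practical procedure, and finding the optimal additive term, remain open.

## References

Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., and Shamir, O. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.

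*Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.* arXiv:2612.15875, 2026.

Buccapatnam, S., Eryilmaz, A., and Shroff, N. Stochastic bandits with side observations on networks. In *SIGMETRICS*, 2014.

Cohen, A., Hazan, T., and Koren, T. Online learning with feedback graphs without the graphs. In *ICML*, 2016.

Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Zhang, N. Online learning with dependent stochastic feedback graphs. In *ICML*, 2020.

Dhaene, J., Denuit, M., Goovaerts, M., Kaas, R., and Vyncke, D. The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics*, 2002.

Dong, K. and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. In *ICLR*, 2023.

Esposito, E., Fusco, F., van der Hoeven, D., and Cesa-Bianchi, N. Learning on the edge: Online learning with stochastic feedback graphs. In *NeurIPS*, 2022.

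Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

Graves, T. and Lai, T. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

Grünwald, P., de Heide, R., and Koolen, W. Safe testing. *J. R. Stat. Soc. B*, 2024.

Honda, J. and Takemura, A. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

Kao, M.-Y., Reif, J., and Tate, S. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 1996.

Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*, 2017.

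Li, S., Chen, W., Wen, Z., and Leung, K.-S. Stochastic online learning with probabilistic graph feedback. In *AAAI*, 2020.

Lykouris, T., Tardos, É., and Wali, D. Feedback graph regret bounds for Thompson sampling and UCB. In *ALT*, 2020.

Mannor, S. and Shamir, O. From bandits to experts: On the value of side-observations. In *NIPS*, 2011.

Marinov, T., Mohri, M., and Zimmert, J. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. In *NeurIPS*, 2022.

Mehta, N. An improved regret analysis for UCB-N and TS-N. arXiv:2305.04093, 2023.

Wagenmaker, A. and Foster, D. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *COLT*, 2023.

Wu, Y., György, A., and Szepesvári, C. Online learning with Gaussian payoffs and side observations. In *NIPS*, 2015.

## A. Proofs for the Pseudo-regret Bounds

Throughout, $N\ge1000K$. We first analyze the components of a level and then sum over levels.

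### A.1. Accuracy and Cost of the Estimates

The functions $\omega$ and $\chi$ are nondecreasing under inclusion. If $S=U_0\supseteq U_1\supseteq\cdots$ are nonempty and $|U_{m+1}|\le|U_m|/2$, then

$$\sum_m\omega(U_m)\le\min\{2|S|,\ \omega(S)\log_2(2K)\}\le2\chi(S). \tag{8}$$

**Lemma 1.** *Let $0<\epsilon\le1$ and $M\ge1000K$. With probability at least $1-M^{-10}$, $\mathrm{Estimate}(S,\epsilon,M)$ is accurate, meaning that $|\widehat\mu_j-\mu_j|\le\epsilon$ for all $j\in S$. Its length is always at least $\epsilon^{-2}$ and at most $O(K\epsilon^{-2}\ln M)$. Its expected length is $O(\chi(S)\epsilon^{-2}\ln M)$.*

*Proof.* Since $q_s(j)\ge1/|U|$, a batch with $w\ge|U|$ has $F=U$. A given $U$ therefore uses at most $|U|$ batches, whose values of $w$ sum to at most $4|U|$. Successive sets $U$ shrink by at least half. This gives the deterministic length bounds and shows that there are at most $2K$ batches.

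A batch doubles $w$ only if $\sum_{j\in U}\frac1n\sum_s1/q_s(j)>w|U|/2$. The left side has mean at most $|U|\,\omega(U)$, so this event has conditional probability at most $2\omega(U)/w$. That is at most $1/4$ once $w\ge8\omega(U)$. The expected sum of the values of $w$ used for $U$ is thus $O(\omega(U))$, and (8) gives the expected length.

For accuracy, put $\lambda=12\ln M$ and $\gamma=\epsilon/(3w)$, so that $n\ge32w\lambda/\epsilon^2$. Fix a batch and $j\in U$. By Hoeffding's inequality, $\bar\ell=\frac1n\sum_s\ell_s(j)$ is within $\epsilon/8$ of $\mu_j$, except with probability $2e^{-\lambda}$.

Now condition on the outcomes of the batch, which determine $F$, and suppose that $j\in F$. The summands of $\widehat\mu_j$ are independent and lie in $[0,1/\gamma]$. Their variances sum to at most $\sum_s1/q_s(j)\le nw$. The conditional mean of $\widehat\mu_j$ differs from $\bar\ell$ by at most $\frac1n\sum_s\gamma/q_s(j)\le\epsilon/3$. By Bernstein's inequality, except with probability $2e^{-\lambda}$, $\widehat\mu_j$ differs from that mean by at most

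$$\sqrt{\frac{2w\lambda}n}+\frac{2\lambda}{3\gamma n}\le\frac\epsilon4+\frac\epsilon{16}.$$

The three errors sum to less than $\epsilon$. A union bound over batches and actions gives failure probability at most $8K^2M^{-12}\le M^{-10}$. □

Let $\mathcal E$ be the event that all calls in the pilot are accurate and that

$$\Big|(\widehat{\mathbb E}-\mathbb E)\Big[\frac1{1+v_G(j)}\Big]\Big|\le\frac1{16N}\qquad\text{for all }j\in[K],\ v\in[0,8N^2]^K. \tag{9}$$

Call a level *mature* if $N\ge2/\Delta_{\min}$.

**Lemma 2.** *We have $\mathbb P(\mathcal E^c)\le N^{-8}$. The pilot lasts $O(N^6)$ rounds, and its expected regret restricted to $\mathcal E$ is $O(H\ln N)$. On $\mathcal E$, we have $I^*\subseteq B$ and $\Delta_i\le8/N^2$ for all $i\in B$. If the level is also mature, then $B=I^*$ and $\Delta_j/2\le d_j\le\Delta_j$ for all $j\notin B$.*

*Proof.* Take a grid of mesh at most $1/(64KN)$ in $[0,8N^2]^K$, with at most $N^{4K}$ points. Moving $v$ to the grid changes $1/(1+v_G(j))$ by at most $1/(64N)$. By Hoeffding's inequality at accuracy $1/(32N)$, (9) fails with probability at most $2KN^{4K}e^{-N^2/512}$. This is at most $N^{-9}$ because $N\ge1000K$. The pilot makes at most $N$ calls, so Lemma 1 gives the probability bound. It also bounds the length by $O(KN^4\ln N)=O(N^6)$.

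Suppose that the calls up to phase $r$ are accurate. By induction, no optimal action is removed, and $|g_j-\Delta_j|\le2\cdot2^{-r}$ in phase $r$. Survivors of this phase thus have gap at most $8\cdot2^{-r}$. A removed action satisfies

$$g_j-2\cdot2^{-r}\le\Delta_j\le g_j+2\cdot2^{-r}\le2\,(g_j-2\cdot2^{-r}).$$

At a mature level, $8/N^2<\Delta_{\min}$ and $\Delta_j/2\ge1/N$, so $B=I^*$ and the clipping is inactive. This proves the claims on $B$ and $d$.

If the calls before phase $r$ are accurate, that phase plays only actions in $A_s$, where $s=\max\{r-4,0\}$. Its conditional expected regret is $O(2^s\chi(A_s)\ln N)$ by Lemma 1, and it is zero if $2^{-s}<\Delta_{\min}$. Summing over $r$ gives $O(H\ln N)$. □

### A.2. Bounding the Regret of a Run

For $\theta>0$, call a design *$\theta$-sound* if, under the true law $D$,

$$\mathbb E\big[f_j(I,\varphi_I(Z))^{-\theta}\big]\le e^{-\theta/|x|}\qquad\text{for all }j\notin B.$$

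By Lemma 1, completing block $r$ takes at least $4^r$ rounds. Only blocks $r\le r(T)=\lfloor\log_4T\rfloor+1$ are therefore entered within $T$ rounds. We write $u=u_{r(T)}$.

**Lemma 3.** *Let $\pi$ be a design with all $x_i\le256N^2$. Then $\mathrm{Run}(\pi,N)$ has the following properties.*

1. *The expected number of plays outside $B$ is at most $N+1$.*
2. *If $B\cap I^*=\emptyset$, its expected length is $O(N^4)$.*
3. *If $B\cap I^*\neq\emptyset$ and $\delta=\max_{i\in B}\Delta_i$, the expected regret of the plays in $B$ is $O\big(H\ln(NL)+\delta KN^2(L+\ln N)\big)$.*
4. *If $B=I^*$, the expected regret of its first $T$ rounds is at most $c(\pi)u+1$. If $\pi$ is also $\theta$-sound, the probability of ever stopping in (b) or (c) is at most $KN^{-\theta}+1/N$.*

*Proof.* We may regard the betting rounds as an initial segment of an infinite i.i.d. sequence of action–outcome pairs.

(1) Only betting rounds play outside $B$, so the claim is trivial if $x$ vanishes there or if (a) allows no block. Otherwise let $r$ be the last block allowed by (a). The expected number of such plays is at most $\lceil|x|u_r\rceil\sum_{i\notin B}x_i/|x|\le N+1$.

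(2) Take $j\in I^*$. By (2) and Markov's inequality, the run passes test (b) of block $r$ with probability at most $4^{-r}r^{-3}$. The expected number of betting rounds is therefore at most

$$\sum_{r\ge1}4^{1-r}\lceil|x|u_r\rceil=O(KN^2\ln N).$$

By Lemma 1, the expected number of other rounds is $O(\sum_rr^{-3}K\ln(Nr))=O(K\ln N)$. Both are $O(N^4)$.

(3) Assume $\delta>0$, and let $r_0$ be the least $r$ with $4\cdot2^{-r}<\delta$. Then $2^{r_0}\le8/\delta$ and $r_0=O(L)$. For $r\ge r_0$, an accurate call in (c) stops the run. Block $r_0+k$ is thus entered with probability at most $16^{-k}$.

It follows that steps (c) take $O(\chi(B)\delta^{-2}\ln(NL))$ rounds in expectation, and steps (b) take $O(KN^2(L+\ln N))$. Each play in $B$ costs at most $\delta$. Finally, choose $s$ with $2^{-s-1}<\delta\le2^{-s}$. Then $B\subseteq A_s$, so $\chi(B)/\delta\le2H$.

(4) Steps (c) have no regret, and there are at most $\lceil|x|u\rceil$ betting rounds. This gives the first claim.

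Let $W_j(n)$ be the wealth after $n$ betting rounds. By soundness, $W_j(n)^{-\theta}e^{\theta n/|x|}$ is a nonnegative supermartingale started at one. By Ville's inequality, with probability at least $1-N^{-\theta}$ we have $W_j(n)\ge e^{n/|x|}/N$ for all $n$. At $n=\lceil|x|u_r\rceil$ this is at least $4^rr^3$, so $j$ never triggers (b). Test (c) can stop the run only after an inaccurate call, which has total probability at most $\sum_r(Nr)^{-10}\le1/N$. □

Both designs of a level satisfy the hypothesis of Lemma 3. Indeed, the convex design has $x_i=32y_i\le256N^2$, and a screened design has $x_i\le J\le\ln N$.

### A.3. Connection to the Convex Program

**Lemma 4.** *The triple $\pi_2$ is always a design. At a mature level, on $\mathcal E$, it is $1$-sound and*

$$c(\pi_2)\le128V,\qquad c(\pi_1)\le256V.$$

*In that case, if screening returns $\pi$, then also $c(\pi_1)\le c(\pi)$.*

*Proof.* Fix $j\notin B$, and write $d=d_j$ and $h(G)=1/(1+d\,y_G(j))$. Since $x_a=256N^2$ and $d\ge1/N$, we have $\xi_j\ge-1/2$. Averaging (4) over $I$ gives

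$$\mathbb E[\xi_j\mid G,\ell]=\frac4{d|x|}\Big(\ell(j)\big(1-h(G)\big)-\ell(a)\Big). \tag{10}$$

This has nonpositive mean under any law for which $j$ is optimal, which proves (2).

Now suppose that the level is mature and $\mathcal E$ holds. By (3) and (9), $\mathbb Eh\le7d/16+1/(16N)\le d/2$. Since $a$ is optimal, (10) gives

$$|x|\,\mathbb E\xi_j\ge\frac4d\,(\Delta_j-\mathbb Eh)\ge2.$$

The two terms in (4) are nonnegative, and $1/(x_G(j)+32/d)=d\,h(G)/32$. Therefore

$$|x|\,\mathbb E\xi_j^2\le\frac{16}{d^2}\left(\mathbb E\frac{x_G(j)}{(x_G(j)+32/d)^2}+\frac1{x_a}\right)\le\frac{16}{d^2}\left(\frac{d^2}{64}+\frac{d^2}{256}\right)=\frac5{16}.$$

For $\xi\ge-1/2$ we have $1/(1+\xi)\le1-\xi+2\xi^2$. Hence $\mathbb E[1/f_j]\le1-1/|x|\le e^{-1/|x|}$, which is $1$-soundness.

For the cost, let $x^*$ solve (5) and put $y_i'=\min\{2x_i^*,8N^2\}$. If some in-neighbor $i$ of $j$ has $y_i'=8N^2$, then $1/(1+d\,y'_G(j))\le d/8$. Otherwise $d\,y'_G(j)\ge\Delta_jx^*_G(j)$. Thus

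$$\mathbb E\frac1{1+d\,y'_G(j)}\le\frac{\Delta_j}8+\frac d8\le\frac{3d}8,$$

and $y'$ satisfies (3) by (9). The weights of $\pi_2$ therefore obey

$$\sum_{i\notin B}d_ix_i\le32\sum_{i\notin B}d_iy_i'\le64V.$$

For any design with first component $I^*$, the cost lies between $\sum_{i\notin B}d_ix_i$ and twice that sum. This gives both cost bounds. It also shows that a design rejected in step 2 of Algorithm 1 costs more than $\pi_2$, which proves the last claim. □

### A.4. Proof of Theorem 1

Fix $T$. Let $\rho(N)$ be the expected regret of the first $T$ rounds of a level with parameter $N$. Let $\tau(N)$ be the probability that this level ends within $T$ rounds. Given $\zeta$, the levels use independent data, so

$$R_T\le\mathbb E_\zeta\sum_{k\ge0}\rho(N_k)\prod_{m<k}\tau(N_m). \tag{11}$$

Put $\bar N=\max\{2,\,512V\ln T\}/\Delta_{\min}$.

**Lemma 5.**

1. *At an immature level, $\rho(N)=O(H\ln(NL)+NL+HL/N^2)$.*
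2. *At a mature level, $\rho(N)=O(H\ln N+\min\{N,V\ln T\})$.*
3. *If $N\ge\bar N$, then on $\mathcal E$ neither run stops in (a) during the first $T$ rounds of the level, and $\tau(N)\le(K+2)/N\le1/4$.*

*Proof.* Screening takes at most $2\ln N$ rounds. Given any outcome of the pilot, Lemmas 2 and 3 bound the expected regret of the level by $O(N^6HL)$. The event $\mathcal E^c$ therefore contributes $O(HL/N^2)$.

On $\mathcal E$, the pilot contributes $O(H\ln N)$, and Lemma 3(3) applies with $\delta\le8/N^2$. Together with Lemma 3(1), this bounds the expected regret of each run by $O(N+H\ln(NL)+K(L+\ln N))$. At an immature level we have $\ln N\le L$, and always $K\le N$. This proves (1).

At a mature level, $L=O(\ln N)$, so $HL/N^2=O(H\ln N)$. If $N^4>T$, the pilot does not finish in time, and (2) and (3) follow. Otherwise $T\ge N^4\ge2000^4$, and

$$u\le\ln N+\ln(4T)+3\ln r(T)\le2\ln T.$$

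On $\mathcal E$, Lemmas 3 and 4 bound the expected regret of each run by $1+\min\{N,512V\ln T\}$. This proves (2).

On $\mathcal E$, both designs also satisfy $u\sum_{i\notin B}x_i\le512V\ln T/\Delta_{\min}\le\bar N$, which excludes a stop in (a) when $N\ge\bar N$. The level can then end only if $\mathcal E$ fails or the run of $\pi_2$ stops in (b) or (c). Since $\pi_2$ is $1$-sound, $\tau(N)\le N^{-8}+(K+1)/N$. □

We now split (11) into three ranges, using $N_{k+1}=N_k^2$.

*Immature levels.* There are $O(\ln L)$ of them. Over these levels, $\sum\ln N_k\le2L$, $\sum N_k\le4/\Delta_{\min}\le8H$, and $\sum N_k^{-2}\le1$. Their total is $O(HL)$.

*Mature levels with $N_k<\bar N$.* The terms $H\ln N_k$ sum to at most $2H\ln\bar N$. The values $N_k\le V\ln T$ sum to at most $2V\ln T$. If a mature level has $N_k>V\ln T$, then $N_k^2>2V\ln T/\Delta_{\min}$, and hence $N_{k+2}\ge256N_k^2\ge\bar N$. This range thus contains at most two such levels. Its total is $O(H\ln\bar N+V\ln T)$.

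*Remaining levels.* Let $k_1$ be the first index with $N_{k_1}\ge\bar N$. Then $N_{k_1}\le\max\{1000K,\bar N\}^2$. Their total is

$$\sum_{m\ge0}4^{-m}\,O\big(2^mH\ln N_{k_1}+V\ln T\big)=O\big(H\ln(K\bar N)+V\ln T\big).$$

Finally, $\ln(K\bar N)=O(L+\ln(1+V\ln T))$. Since $1+V\ln T\le(1+H)(1+V\ln T/H)$, we have

$$H\ln(1+V\ln T)\le H\ln(1+H)+V\ln T.$$

By (6), $\ln(1+H)=O(L)$. Hence $R_T=O(V\ln T+HL)$. □

### A.5. Connection to Edge Probabilities and Independent Sets

*Proof of Proposition 1.* Among all couplings of given integrable real random variables, the comonotone coupling maximizes the expectation of every convex function of their sum (Dhaene et al., 2002). Apply this to the variables $x_i\mathbb I\{(i,j)\in G\}$ and the function $s\mapsto1/(1+\Delta_js)$, and let the weights on $I^*$ increase to infinity. Every $x$ feasible for $P^p$ is then feasible for $P$. This proves the first bound.

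For the second, fix $r\le\log_2(1/\Delta_{\min})$. Let $U_0=A_r$ and, while $U_m\neq\emptyset$,

$$U_{m+1}=\big\{j\in U_m:\ \mathbb E[1/\deg_{G,U_m}(j)]>2\omega(U_m)/|U_m|\big\}.$$

Then $|U_{m+1}|\le|U_m|/2$. Starting from zero weights outside $I^*$, add $64\cdot4^r\omega(U_m)/|U_m|$ to $x_i$ for each $r$, each $m$ and each $i\in U_m$. By (8), the cost is at most $\sum_r128\cdot2^r\chi(A_r)=128H$.

An action with $2^{-r-1}<\Delta_j\le2^{-r}$ lies in some $U_m\setminus U_{m+1}$ for that $r$. Hence

$$\mathbb E\frac1{\Delta_jx_G(j)}\le\frac1{32\cdot4^r\Delta_j}\le\frac{\Delta_j}8,$$

and $x$ is feasible. □

*Proof of Corollary 1.* We use two properties of the thresholded graph of Cortes et al. (2020), both immediate from the definitions in their Proposition 2.

- Every suboptimal $j$ in their set $K^*$ has $1-p_{i^*,j}\le\Delta_j/68$.
- If $j\notin K^*$ is adjacent to $i$, then $1-p_{i,j}\le\epsilon_T$, where $\epsilon_T=O(\ln(KT)/\sqrt T)$.

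By (6), $H\le4\sum_{j\ne i^*}1/\Delta_j$, so it remains to bound $V\ln T$. If $\Delta_{\min}<16\epsilon_T$, then $\ln T=O(L)$, and $V\ln T=O(HL)$ by Proposition 1.

Otherwise, scan the actions outside $K^*$ by increasing gap, as in Rouyer et al. (2022). Select each one that is not adjacent to an action already selected. The selected set is independent. Give its members weight $x_i=16/\Delta_i^2$, and give the other suboptimal actions weight zero.

The constraints of (5) for $j\in K^*$ hold because $x_{i^*}=\infty$. Each $j\notin K^*$ equals, or is adjacent to, a selected $i$ with $\Delta_i\le\Delta_j$. Therefore

$$\mathbb E\frac1{1+\Delta_jx_G(j)}\le\epsilon_T+\frac{\Delta_i^2}{16\Delta_j}\le\frac{\Delta_j}8.$$

Thus $V\le16\Phi$. □

### A.6. Proof of Theorem 2

**Lemma 6.** *For every $\epsilon>0$, there is a tabular design $\pi$ with $B=I^*$, $c(\pi)\le C(D)+\epsilon$, and $\Gamma_j(\pi)>1$ for all $j\notin I^*$.*

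*Proof.* Choose $x^0$ feasible in (7) with cost at most $C(D)+\epsilon/2$. Choose $\eta>0$ and rationals $x_i>(1+\eta)x_i^0$, for $i\notin I^*$, with cost at most $C(D)+\epsilon$. Let $D^m$ be the law of the outcome rounded down to $\mathcal Z_m$, and set

$$\Psi_m(Q)=m\sum_{i\in I^*}\mathrm{KL}(D_i^m\|Q_i)+\sum_{i\notin I^*}x_i\,\mathrm{KL}(D_i^m\|Q_i).$$

Fix $j\notin I^*$.

*Step 1: $\min_{\mathcal Q_j^m}\Psi_m>1$ for all large $m$.* Suppose not. Since $\mathcal Z$ is compact, along a subsequence there are laws $Q^m\in\mathcal Q_j^m$ with $\Psi_m(Q^m)\le1$ that converge weakly to some $Q$. The laws $D^m$ converge weakly to $D$, the maps $\varphi_i$ are continuous, and KL is jointly weakly lower semicontinuous. Hence

$$Q_i=D_i\ \ (i\in I^*),\qquad\sum_{i\notin I^*}x_i\,\mathrm{KL}(D_i\|Q_i)\le1,\qquad\mu_j(Q)=\min_i\mu_i(Q)\le\mu^*.$$

We next perturb $Q$ to make the last inequality strict. Let $\mathcal G_0$ be the set of graphs in which no action of $I^*$ points to $j$. Partition the other graphs by the first $i\in I^*$ that points to $j$. On each part, $\ell(j)$ is a function of $\varphi_i$. So $\mathbb E[\ell(j)\mathbb I\{G\notin\mathcal G_0\}]$ is the same under $D$ and $Q$.

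Since $\mu_j(D)>\mu_j(Q)$, the event $\{G\in\mathcal G_0,\ \ell(j)>0\}$ has positive probability under $D$. This event is determined by $\varphi_j$, and $\mathrm{KL}(D_j\|Q_j)<\infty$ because $x_j>0$. It therefore has positive probability under $Q$ as well.

Obtain $Q'$ from $Q$ by setting $\ell(j)=0$ whenever $G\in\mathcal G_0$. Then $Q_i'=D_i$ for $i\in I^*$, and $\mu_j(Q')<\mu^*$. For $t\in(0,1)$, the mixture $Q^{(t)}=(1-t)Q+tQ'$ belongs to $\mathrm{Alt}(D)$. Since $Q^{(t)}\ge(1-t)Q$,

$$\sum_{i\notin I^*}x_i^0\,\mathrm{KL}(D_i\|Q_i^{(t)})\le\frac1{1+\eta}+|x^0|\ln\frac1{1-t}.$$

For small $t$, this contradicts the feasibility of $x^0$.

*Step 2: construction of the bets.* Fix $m$ for which Step 1 holds for all $j\notin I^*$, and put $x_i=m$ for $i\in I^*$. Let $Q^\circ$ minimize $\Psi_m$ on the compact convex set $\mathcal Q_j^m$. The minimum is finite, because this set contains the uniform law.

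Let $F(i,y)=D_i^m(y)/Q_i^\circ(y)$ when $D_i^m(y)>0$, and $F(i,y)=0$ otherwise. For every $Q\in\mathcal Q_j^m$, optimality gives

$$0\le\frac{d}{dt}\Psi_m\big((1-t)Q^\circ+tQ\big)\Big|_{t=0^+}=|x|-\sum_ix_i\,\mathbb E_{Y\sim Q_i}F(i,Y).$$

Moreover, $\sum_ix_i\,\mathbb E_{Y\sim D_i^m}\ln F(i,Y)=\Psi_m(Q^\circ)>1$. Replace $F$ by $(1-t)F+t$ for small $t>0$, and round its values down slightly to positive rationals. Both inequalities persist. Since rounding outcomes commutes with each $\varphi_i$, the resulting table defines the required $f_j$. □

**Lemma 7.** *Fix $\epsilon>0$ and let $B=I^*$. With probability tending to one as $N\to\infty$, screening returns a $\theta$-sound design of cost at most $C(D)+2\epsilon$, where $\theta=1/(KJ^4)$. Moreover, $KN^{-\theta}\to0$.*

*Proof.* We have $J\to\infty$, and each action is sampled $n\ge K^2J^7|\mathcal T_J|$ times. For $\pi\in\mathcal T_J$, both $x_i$ and $|\ln f_j|$ are at most $J$, so $\widetilde\Gamma_j(\pi)$ has variance at most $KJ^4/n$. By Chebyshev's inequality and a union bound, with probability at least $1-2/J$,

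$$|\widetilde\Gamma_j(\pi)-\Gamma_j(\pi)|\le1/J\ \ \text{for all }\pi,j,\qquad|\widetilde\mu_i-\mu_i|\le1/J^2\ \ \text{for all }i.$$

On this event, every empirical cost is within $2K/J$ of the true cost. For large $J$, the design of Lemma 6 belongs to $\mathcal T_J$ and has all $\Gamma_j\ge1+3/J$, so it qualifies. The returned design therefore has cost at most $C(D)+\epsilon+4K/J$, and it has all $\Gamma_j\ge1+1/J$.

By Hoeffding's lemma and $|x|\le KJ$,

$$\ln\mathbb E\big[f_j^{-\theta}\big]\le-\frac{\theta(1+1/J)}{|x|}+\frac{\theta^2J^2}2\le-\frac\theta{|x|}.$$

Finally, $\theta\ln N\ge J^3\to\infty$. □

By Theorem 1, BET-DSG is consistent. In view of Theorem 3(i), it suffices to prove $\limsup R_T/\ln T\le C(D)$. If $V=0$, this follows from Theorem 1. Otherwise $\bar N$ is a constant multiple of $\ln T$ for large $T$. We return to (11).

*Levels before $k_1$.* By Lemma 5, they contribute $O(HL+H\ln\bar N+\sum_{k<k_1}N_k)$. Let $b=\ln(1000K)$. The variable $\ln N_k$ is uniform on $[2^kb,2^{k+1}b]$, and its density at a point $z$ of that interval is at most $2/z$. These intervals have disjoint interiors, so

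$$\mathbb E_\zeta\sum_{k<k_1}N_k\le\int_b^{\ln\bar N}\frac{2e^z}z\,dz=o(\bar N).$$

The contribution is thus $o(\ln T)$.

*Levels after $k_1$.* For large $T$, we have $\bar N\le N_{k_1}\le\bar N^2$. By Lemma 5, these levels contribute

$$\sum_{m\ge1}\Big(\frac{K+2}{\bar N}\Big)^mO\big(2^mH\ln\bar N+V\ln T\big)=o(\ln T).$$

*Level $k_1$.* The following estimates are uniform over $N\in[\bar N,\bar N^2]$. We have $u=(1+o(1))\ln T$. The pilot, the screening and the event $\mathcal E^c$ contribute $o(\ln T)$.

Given $\mathcal E$, Lemmas 4 and 7 show that with probability $1-o(1)$, the design $\pi_1$ has cost at most $C(D)+2\epsilon$ and is $\theta$-sound or $1$-sound. In that case, Lemma 3(4) bounds the expected regret of the first run by $(C(D)+2\epsilon)u+1$. By Lemmas 3(4) and 5(3), the second run then starts within $T$ rounds with probability $o(1)$.

On $\mathcal E$, any run that starts has conditional expected regret at most $256Vu+1$. The exceptional cases therefore add $o(\ln T)$. Hence $\limsup R_T/\ln T\le C(D)+2\epsilon$ for every $\epsilon>0$. □

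### A.7. Proof of Theorem 3

(i) Let $T_i$ be the number of plays of $i$ in $T$ rounds, and fix $D'\in\mathrm{Alt}(D)$. Because of the self-loops, every action of $I^*$ has mean $\mu^*$ under $D'$, and so is suboptimal there. Let $E=\{\sum_{i\in I^*}T_i\le T/2\}$. Consistency gives

$$\mathbb P_D(E)+\mathbb P_{D'}(E^c)\le T^{-1+o(1)}.$$

By the Bretagnolle–Huber inequality and the chain rule for KL,

$$\sum_{i\notin I^*}\mathbb E_D[T_i]\,\mathrm{KL}(D_i\|D_i')\ge(1-o(1))\ln T.$$

Suppose that $\liminf R_T/\ln T$ is finite. Take a subsequence attaining it along which $\mathbb E_D[T_i]/\ln T\to x_i$ for each $i\notin I^*$. For every $\eta>0$, the vector $(x_i+\eta)_i$ is feasible in (7). Letting $\eta\to0$ proves the claim.

(ii) Under $D$, draw $G\sim P$ and, independently, independent losses $\ell(j)\sim\mathrm{Ber}(1/2+\Delta_j)$. Let $x$ be feasible in (7), and extend it by $\infty$ on $I^*$. Fix $j\notin I^*$ and let $h(G)=1/(1+\Delta_jx_G(j))$.

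Suppose that $\mathbb Eh>8\Delta_j$, and put $t=6\Delta_j/(5\,\mathbb Eh)<3/20$. Define $D'$ like $D$, except that given $G$, the loss $\ell(j)$ is Bernoulli with mean $\mu_j-t\,h(G)\in[1/4,3/4]$.

The function $h$ vanishes whenever an optimal action points to $j$, so $D_i'=D_i$ for $i\in I^*$. Also $\mu_j(D')=\mu^*-\Delta_j/5$. Hence $D'\in\mathrm{Alt}(D)$. We have $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$, and $x_G(j)h(G)\le1/\Delta_j$ wherever $h(G)>0$. These give

$$\sum_{i\notin I^*}x_i\,\mathrm{KL}(D_i\|D_i')\le\frac{16}3\,t^2\,\frac{\mathbb Eh}{\Delta_j}=\frac{192}{25}\cdot\frac{\Delta_j}{\mathbb Eh}<1.$$

This contradicts the feasibility of $x$. So $\mathbb Eh\le8\Delta_j$ for every $j\notin I^*$, and $C(D)\ge V'$.

Finally, let $x$ be feasible for $V'$, and put $x_i'=64(x_i+1/\Delta_i)$ for $i\notin I^*$. By the self-loop at $j$,

$$1+\Delta_jx'_G(j)\ge64\,\big(1+\Delta_jx_G(j)\big).$$

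So $x'$ is feasible in (5), and $V\le64(V'+K)$. □
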